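\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation*}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\msoftmax}{msoftmax}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\SiLU}{SiLU}
\DeclareMathOperator{\dist}{dist}

\title{Attention-Only Transformers and the Cost of Replacing MLPs with Attention Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Huben and Morris showed that the MLP sublayers of a transformer can be replaced by attention, using one bias token and one head per neuron. We determine how many heads such a replacement needs. Given $m\ge 2$ bias tokens, a head with the standard causal mask can do the work of $\Omega(m)$ neurons. Consequently, every ReLU transformer of the usual proportions is approximated arbitrarily well by an attention-only transformer whose depth, width, head count, parameter count and arithmetic cost are larger by only a constant factor. Conversely, approximating a generic SiLU transformer with $n$ neurons arbitrarily well requires $n/m$ causal heads, at any depth and width. With one bias token, one head per neuron is therefore optimal. We also prove lower bounds at constant error. With $o(D/(m\log D))$ heads, an attention-only transformer of any depth, width and precision approximates the entrywise ReLU of a $D$-dimensional Gaussian token asymptotically no better than an affine map does. Finally, an explicit deep ReLU network with $n$ neurons requires $\Omega(n/(m\log n))$ heads at constant error, even when the width and the weights may be exponentially large.
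\end{abstract}

\section{Introduction}

A transformer \cite{vaswani} keeps about two thirds of its non-embedding parameters in its multilayer-perceptron (MLP) sublayers. Models without these sublayers are easier to analyze, because they become linear once their attention patterns are held fixed \cite{elhage}. It is thus natural to ask what is lost by removing them. Sukhbaatar et al.\ \cite{sukhbaatar} trained models in which learned keys and values take the place of the MLP. A recent controlled study found that deleting the MLPs is costly, but that spending their parameters on more attention layers recovers much of the loss \cite{ndubuaku}. On the theoretical side, Huben and Morris \cite{huben} converted each SiLU neuron into a head, using a ``bias token'' and a special mask. They identified the resulting number of heads as the main obstacle to using the conversion, and left open whether attention-only models can be competitive in cost. Attention alone is now known to be a universal approximator \cite{hu,liu,petrov}, by constructions whose size grows with the accuracy. The negative results we know of concern networks without skip connections \cite{dong}, or a single layer \cite{rajaraman}, or restrict width and precision and apply equally to models with MLPs \cite{chen}.

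This work finds the rate at which heads can be exchanged for neurons. The relevant resource turns out to be the number of entries in the attention patterns: one attention weight is worth about one neuron. In Theorem \ref{thm:upper} we replace an MLP with $\ell$ ReLU neurons by $6\lceil \ell/(m-1)\rceil$ heads, using $m$ bias tokens and the standard mask, and we give a similar count for SiLU. This removes the MLPs from a transformer at constant-factor cost (Corollary \ref{cor:constant}). We then prove three lower bounds, each valid at every depth. Theorem \ref{thm:gauss} shows that a model with few attention weights approximates an MLP hardly better than linear regression does. Theorem \ref{thm:exact} shows that a generic SiLU transformer needs one attention weight for every neuron in every layer. The optimal number of heads for $n$ neurons is then $\Theta(n/m)$ over the natural range of $m$ (Corollary \ref{cor:rate}). Theorem \ref{thm:deep} gives the lower bound $n/m$, up to a logarithm, for an explicit network at constant error. To our knowledge, these are the first lower bounds of this order on the cost of removing MLPs that hold at arbitrary depth.

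\section{Background}

\begin{notation*}
We write $M_{N,D}$ for the real $N$-by-$D$ matrices. Each row is a token, and all vectors are rows. Maps on vectors, including the addition of a fixed vector, act on matrices row by row. Scalar functions act entrywise. The norm $\|\cdot\|$ is Euclidean, and $e_1,e_2,\dots$ are the standard basis vectors. We put
\[
\ReLU(z)=\max(z,0),\qquad \sigma(z)=\frac1{1+e^{-z}},\qquad \SiLU(z)=z\sigma(z),\qquad \nu(y)=\frac{y}{\sqrt{1+\|y\|^2}}.
\]
The map $\nu$ is RMS normalization, with its constants absorbed into the weights and the scale of the residual stream.
\end{notation*}

\begin{definition}
A \emph{mask} is a square $0/1$ matrix $\Lambda$ with no zero row. It is \emph{causal} if $\Lambda_{ij}=0$ for $j>i$, and \emph{standard} if in addition $\Lambda_{ij}=1$ for $j\le i$. The matrix $\msoftmax(Z,\Lambda)$ is obtained by taking, in each row, the softmax of the entries of $Z$ where $\Lambda$ is $1$, and putting $0$ elsewhere. A \emph{head} of \emph{internal dimension} $d$ on $M_{N,D}$ is a map
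\[
h(Y)=\msoftmax\big(Q(Y)K(Y)^T,\Lambda\big)\,V(Y)\,W_O,
\]
where $Q,K,V:\R^D\to\R^d$ are affine and $W_O\in M_{d,D}$.
\end{definition}

\begin{definition}
An \emph{attention sublayer}, with at least one head, and an \emph{MLP sublayer}, with $\ell$ neurons and activation $\alpha$, are the maps
\[
Y\mapsto Y+\sum_i h_i(\bar Y)+b,\qquad\qquad Y\mapsto Y+\alpha(\bar YV_1+b_1)V_2+b_2,
\]
where $V_1\in M_{D,\ell}$ and $V_2\in M_{\ell,D}$. In a \emph{pre-norm} sublayer $\bar Y=\nu(Y)$, and in a \emph{plain} sublayer $\bar Y=Y$. A \emph{transformer} is a composition of sublayers. It is \emph{causal} if all its masks are.
\end{definition}

\begin{definition}
An \emph{attention-only transformer with $m$ bias tokens} and \emph{width} $W$ is a map $F:M_{N,D}\to M_{N,D}$ computed as follows. Each input row is embedded in $\R^W$ by an affine map, which may depend on its position. Then $m$ fixed rows are placed above these, and attention sublayers on $M_{m+N,W}$ are applied. Finally an affine map reads out each of the last $N$ rows. We write $H$ for the total number of heads in all sublayers.

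A map $f$ can be \emph{implemented} with $H$ heads and $m$ bias tokens if, on every compact set, it is a uniform limit of such maps $F$. Thus $H$ and $m$ may not grow with the accuracy.
\end{definition}

Our construction uses only pre-norm sublayers and the standard mask. In the lower bounds we allow more. Each sublayer of $F$ may normalize both the input to its heads and its own output, by any maps of the form
\[
y\mapsto \frac{A_1(y)}{\sqrt{1+\|A_2(y)\|^2}}+c,\qquad A_1,A_2:\R^W\to\R^W\text{ affine}.
\]
This includes LayerNorm, placed before or after the skip connection, and a final normalization.

We use four known results. In them, and in Section \ref{sec:gauss}, $X$ is a standard Gaussian vector in $\R^p$.

\begin{enumerate}
\item[(F1)] \emph{Sign conditions} \cite{warren,pollack}. Partition $\R^v$ according to the signs (negative, zero or positive) of $S$ polynomials of degree at most $\delta$. The parts have at most $(C_0\delta S)^v$ connected components in total, where $C_0$ is an absolute constant.
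\item[(F2)] \emph{Gaussian concentration} \cite{boucheron}. If $\varphi:\R^p\to\R$ is $\lambda$-Lipschitz, then $\operatorname{Var}\varphi(X)\le\lambda^2$, and $\E e^{u(\varphi(X)-\E\varphi(X))}\le e^{u^2\lambda^2/2}$ for all real $u$.
\item[(F3)] \emph{Gromov's waist inequality} \cite{gromov}, \cite[Theorem 1.1]{klartag}. If $1\le k\le p$ and $s:\R^p\to\R^k$ is continuous, then $s$ has a fiber $Z$ for which $\dist(X,Z)$ is stochastically dominated by the norm of a standard Gaussian vector in $\R^k$. In particular $\E\dist(X,Z)^2\le k$.
\item[(F4)] \emph{Uniform finiteness} \cite{wilkie,dries}. Let $g(t;\xi)$ be a function on $\R\times\R^v$ definable in the real exponential field. Then the number of boundary points of $\{t:g(t;\xi)>0\}$ is bounded independently of $\xi$. Functions built by arithmetic, exponentials and square roots are definable, and so are their derivatives.
\end{enumerate}

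\section{Implementing Many Neurons with One Attention Head}

In this section we show that a head can do the work of $\Omega(m)$ neurons. The entries of a softmax interact only through their common denominator. If one bias token receives almost all of the attention, that denominator is almost constant, and the weights on the other $m-1$ bias tokens are separate exponentials. It then remains to build a neuron from a bounded number of exponentials.

\begin{theorem}\label{thm:upper}
Let $T$ be a transformer on $M_{N,D}$ with the standard mask, heads of internal dimension $d$, and MLP sublayers of $\ell$ neurons. (Take $d=0$ if $T$ has no heads.) Let $m\ge2$. Then $T$ can be implemented by a pre-norm attention-only transformer with the standard mask, $m$ bias tokens, internal dimension $\max(m,d+1)$ and width $D+O(\ell)+m$. Each attention sublayer of $T$ becomes one sublayer with the same number of heads. Each MLP sublayer becomes
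\begin{enumerate}
\item[(a)] two sublayers with at most $6\lceil \ell/(m-1)\rceil$ heads in total, if the activation is $\ReLU$;
\item[(b)] $O(\log 2\ell)$ sublayers with $O(\ell/m+\log 2\ell)$ heads in total, if the activation is $\SiLU$.
\end{enumerate}
None of these sizes depends on $N$ or on the weights of $T$.
\end{theorem}

It is convenient to work first with the persistent vectors of \cite{sukhbaatar}. A \emph{memory transformer} on $M_{N,W}$ adds a fixed vector to every row and then applies pre-norm attention sublayers with the standard mask. Each of its heads also has $m$ fixed key--value pairs of its own, which every row can attend to. One set of bias tokens can supply these pairs to all heads at once.

\begin{lemma}\label{lem:memory}
A memory transformer of width $W$ is computed exactly by a pre-norm attention-only transformer with the standard mask, $m$ bias tokens and width $W+m$, with the same number and dimension of heads in each sublayer.
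\end{lemma}

\begin{proof}
Append $m$ coordinates, to which no sublayer writes. They equal $0$ on input rows and $e_j$ on the $j$th bias row. Since $\nu(y,0)=(\nu(y),0)$, the normalization of the input rows is unchanged.

Define the sublayers in order. By causality, the $j$th bias row enters the current sublayer in a state $(u_j,e_j)$ that does not depend on the input. It is normalized to $\rho_j(u_j,e_j)$ with $\rho_j>0$. For a head with key map $K$ and fixed keys $\kappa_1,\dots,\kappa_m$, use the affine map
\[
K'(y,w)=K(y)+\sum_{j=1}^m \frac{w_j}{\rho_j}\big(\kappa_j-K(\rho_ju_j)\big).
\]
It agrees with $K$ on input rows and equals $\kappa_j$ on the $j$th bias row. Treat the values in the same way, and let the queries ignore the new coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call a continuous map on a subset of $M_{N,W}$ \emph{realizable} if, on each compact subset of its domain, it is a uniform limit of memory transformers with a given list of head counts. A locally uniform limit of maps realizable with one list is realizable with that list.

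A composition $g_2\circ g_1$ of realizable maps is realizable with the concatenated list. Indeed, given a compact set $\mathcal K$, first choose a memory transformer close to $g_2$ on $g_1(\mathcal K)$. It is uniformly continuous on a neighborhood of that set, so it suffices to approximate $g_1$ well enough. The initial translation of the second factor is absorbed into the last bias of the first.

A row will consist of $D$ data coordinates, $O(\ell)$ scratch coordinates, and one last coordinate, with basis vector $e_*$, that is zero between steps. We realize each sublayer of $T$ on the data coordinates, starting and ending with all other coordinates zero. Lemma \ref{lem:memory} then finishes the proof.

\emph{Plain sublayers.} A plain sublayer whose heads ignore the last coordinate is realizable by one pre-norm sublayer. Add $\Omega e_*$ beforehand, subtract it in the bias $b$, and multiply the linear parts of $Q,K,V$ by $\Omega$. The heads then read $\Omega y/\sqrt{1+\Omega^2+\|y\|^2}$, which tends to $y$ as $\Omega\to\infty$. So we may use either kind of sublayer.

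\emph{The heads of $T$.} Give each query an extra coordinate equal to $1$. Let the extra key coordinate be $0$ on input rows. Let the fixed keys be $-\Omega e_{d+1}$ and the fixed values be $0$. As $\Omega\to\infty$, the head converges to the original one.

\emph{Exponentials.} Let $z_1,\dots,z_{m-1}$ be affine functions of $\bar y$, and let $v_1,\dots,v_{m-1}\in\R^W$. Consider a head in which input rows have key and value $0$, the $j$th fixed key and value are both $e_j$, and the query is $(z_1,\dots,z_{m-1},\Omega,0,\dots,0)$. Let the $j$th row of $W_O$ be $e^{\Omega}v_j$ for $j<m$, and let its other rows be zero. The output on row $i$ is
\[
\frac{\sum_{j<m}e^{z_j}v_j}{1+e^{-\Omega}\big(i+\sum_{j<m}e^{z_j}\big)}\;\longrightarrow\;\sum_{j<m}e^{z_j}v_j\qquad(\Omega\to\infty).
\]
Hence the row-wise map $y\mapsto y+b+\sum_{j=1}^c e^{z_j}v_j$ is realizable by one sublayer with $\lceil c/(m-1)\rceil$ heads. We call $c$ its \emph{cost}. As $\delta\to0$,
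\[
\frac{e^{\delta z}-1}{\delta}\to z,\qquad
\frac{e^{\delta z+z'}-e^{z'}}{\delta}\to ze^{z'},\qquad
\frac{e^{\delta(z+z')}-e^{\delta z}-e^{\delta z'}+1}{\delta^2}\to zz'.
\]
So a sublayer may also add terms $zv$, $ze^{z'}v$ and $zz'v$, at costs $1$, $2$ and $3$. In particular, a plain sublayer can clear a scratch coordinate at cost $1$.

\emph{ReLU.} Let $z_1,\dots,z_\ell$ be the preactivations of the MLP and let $v_1,\dots,v_\ell$ be the rows of $V_2$. Fix $\beta>0$. The first sublayer writes $z_i$ and $u_i=e^{-\beta z_i}$ to scratch, at cost $2\ell$. The second is plain. It adds $b_2+\sum_i z_ie^{-u_i}v_i$ to the data and clears the scratch, at cost $4\ell$. For every real $z$,
\[
\big|z\exp(-e^{-\beta z})-\ReLU(z)\big|\le |z|e^{-\beta|z|}\le 1/\beta .
\]
For $z\ge0$ this follows from $1-e^{-u}\le u$, and for $z<0$ from $e^{\beta|z|}\ge\beta|z|$. Letting $\beta\to\infty$ proves (a).

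\emph{SiLU.} We need the reciprocals of the numbers $P_i=1+e^{-z_i}$. The normalization supplies the reciprocal of one stored number $P\ge1$ in three sublayers of cost $1$. First write $\Omega P$ and $1$ to two empty coordinates. Next, in a pre-norm sublayer, write $\Omega$ times the normalized value of the second of these to a third. This number is $\Omega/\sqrt{\Omega^2P^2+O(1)}$. Then clear the first two coordinates. As $\Omega\to\infty$, the net effect is to write $1/P$.

One reciprocal is enough, by Montgomery's simultaneous inversion \cite{montgomery}. Pad $\ell$ to a power of two, write all $z_i$ and $P_i$ to scratch, and place the $P_i$ at the leaves of a complete binary tree. Going up one level per sublayer, store at each node $w$ the product $P_w$ of the numbers at its children. Invert the number at the root. Going down one level per sublayer, store
\[
P_w^{-1}=P_{\mathrm{sibling}(w)}\cdot P_{\mathrm{parent}(w)}^{-1}.
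\]
Finally add $b_2+\sum_i z_iP_i^{-1}v_i$ to the data and clear the scratch. This takes $O(\log2\ell)$ sublayers of total cost $O(\ell)$, which proves (b).
\end{proof}

\begin{corollary}\label{cor:constant}
Suppose $T$ as above has $L$ blocks, each with $h$ heads of dimension $d=D/h$ and $\ell=O(D)$ ReLU neurons. With $d+1$ bias tokens, $T$ can be implemented by $3L$ attention sublayers of width $O(D)$, each with $O(h)$ heads of dimension $d+1$. This model has $O(LD^2)$ parameters and uses $O(L(D^2+ND))$ operations per token, as $T$ does. For SiLU the same parameter and operation counts hold if $h=\Omega(\log D)$.
\end{corollary}

\begin{proof}
Take $m=d+1$. There are $O(Lh)$ heads. Each has $O(Dd)$ parameters and uses $O(Dd+(N+m)d)$ operations per token. The bias rows are computed only once.
\end{proof}

\begin{remark}
SwiGLU and the usual $\tanh$ form of GeLU need only a bounded number of further products per neuron, so part (b) covers them too. Several ingredients of the proof have precedents. Large constants are used to control a softmax denominator in \cite{giannou}, prefix tokens supply sums of exponentials in \cite{petrov}, and products are obtained from finite differences in \cite{lin}.
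\end{remark}

\section{Freezing the Attention Patterns}

All three lower bounds start from the observation of Elhage et al.\ \cite{elhage} that an attention-only transformer is linear once its patterns are fixed. In this section we count how many numbers have to be fixed. We identify $M_{N,D}$ with $\R^p$, where $p=ND$.

\begin{definition}
A map $F:\R^p\to\R^p$ is \emph{$k$-gated} if
\[
F(x)=(x,1)\,A(s(x)),
\]
where $s:\R^p\to\R^k$ is continuous and $A(s)\in M_{p+1,p}$ has polynomial entries of degree at most $k$. The coordinates of $s$ are the \emph{gates}.

The \emph{live} rows of an attention-only transformer are its input rows if it is causal, and all its rows otherwise. Its \emph{pattern size} $a$ is the number of free attention weights in live rows. That is, for each head, a live row with $j+1$ unmasked entries contributes $j$ to $a$.
\end{definition}

\begin{lemma}\label{lem:gates}
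Let $F$ be an attention-only transformer with pattern size $a$, and let $k$ be $a$ plus the number of times a live row is normalized. Then $F$ is $k$-gated. Its gates can be listed in blocks, each of one of the forms
\begin{equation}\label{eq:blocks}
(1+P)^{-1/2}\qquad\text{or}\qquad\left(\frac{e^{P_i}}{1+e^{P_1}+\dots+e^{P_j}}\right)_{i=1}^j .
\end{equation}
Here $P$ and the $P_i$ are polynomials of degree at most $2k+2$ in $x$ and the earlier gates, and $P$ is a sum of squares. The blocks of the second form contain $a$ gates in total.

If $F$ is causal and $N=1$, then $a\le Hm$ and $k\le H(m+2)$. If moreover the heads have internal dimension at most $d$, then $F$ is also $H(d+3)$-gated.
\end{lemma}

\begin{proof}
Rows that are not live are constant. We show by induction that each entry of the residual stream is affine in $x$, with coefficients that are polynomials in the gates introduced so far, of degree at most the number of those gates.

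To normalize a live row $y$, introduce the gate $(1+\|A_2(y)\|^2)^{-1/2}$. For a live row of a head with $j+1$ unmasked entries, introduce $j$ of its attention weights as gates. The remaining weight is one minus their sum, and the $P_i$ are differences of logits. Each step raises the degree by at most one, and only if it introduces a gate. Logits and squared norms are quadratic in entries of total degree at most $k+1$. This proves the first part.

If $F$ is causal and $N=1$, there is one live row. It has at most $m+1$ unmasked entries in each head and is normalized at most $2H$ times. For the last claim, keep the normalization gates and use different gates for each head: the weight of the live row on itself, and the $d$ coordinates of the weighted sum of the values of the bias rows. The same induction applies.
\end{proof}

For causal models we will state the lower bounds with $N=1$. They apply to every context length, because the first output row depends only on the first input row. They also apply at position $i$, with $m+i-1$ in place of $m$, because earlier tokens act as bias tokens once their values are fixed.

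\section{Approximating One MLP Layer with Few Attention Heads}\label{sec:gauss}

In this section we show that a small number of gates gives almost no advantage over linear regression. For each value of the gates, the graph of the frozen map is a flat subspace. The graph of a sufficiently nonlinear function is far from any one such subspace, with overwhelming probability. A $k$-parameter algebraic family contains only $\exp(O(k\log p))$ essentially different subspaces, however large its coefficients are, and this is too few to help.

\begin{theorem}\label{thm:gauss}
Let $f:\R^p\to\R^p$ be Lipschitz, and let $r$ be the difference between $f$ and its best affine approximation in Gaussian mean square. Let $\Delta=(\E\|r(X)\|^2)^{1/2}$, and let $\lambda$ be the Lipschitz constant of $r$. Let $F$ be $k$-gated, with $k\ge1$.
\begin{enumerate}
\item[(a)] For an absolute constant $C$ and every $t\ge0$, with probability at least $1-e^{-t^2/2}$,
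\[
\|F(X)-f(X)\|\ \ge\ \Delta-\lambda\big(C\sqrt{k\ln(2p)}+2t\big).
\]
\item[(b)] We have
\[
\max_{\|x\|\le\sqrt p}\|F(x)-f(x)\|\ \ge\ \Delta-\lambda\big(\sqrt{2k}+2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\lambda=0$, then $\Delta=0$ and there is nothing to prove. Otherwise subtract the affine approximation from both $f$ and $F$ and rescale, so that $f=r$ and $\lambda=1$. By (F2), the covariance $\Sigma$ of $r(X)$ satisfies $\Sigma\preceq I$. In particular $\Delta^2\le p$, so we may assume $k\le p$.

Let $q=2p+1$, and define the $\sqrt2$-Lipschitz map $G(x)=(x,1,r(x))\in\R^q$. The coordinates of $r$ are orthogonal to all affine functions, so the second moment matrix of $G(X)$ is $I_{p+1}\oplus\Sigma\preceq I$. The projection of $G(X)$ onto a linear subspace $\mathcal V$ of dimension $p+1$ therefore has expected squared norm at most $p+1$. Since $\E\|G(X)\|^2=p+1+\Delta^2$, we get
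\begin{equation}\label{eq:far}
\E\dist(G(X),\mathcal V)^2\ge\Delta^2 .
\end{equation}
For $s\in\R^k$, let $\mathcal V_s$ be the row space of $B(s)=[I_{p+1}\,|\,A(s)]$. It has dimension $p+1$. Since $(x,1,F(x))\in\mathcal V_{s(x)}$,
\begin{equation}\label{eq:near}
\|F(x)-f(x)\|\ge\dist(G(x),\mathcal V_{s(x)}).
\end{equation}

(a) The orthogonal projection onto $\mathcal V_s$ is $\Pi(s)=B^T(BB^T)^{-1}B$. Its entries lie in $[-1,1]$. They are quotients of polynomials of degree at most $2k(p+1)\le q^2$, with the positive denominator $\det(BB^T)$. Partition $\R^k$ by comparing every entry with every multiple of $q^{-2}$ in $[-1,1]$. These are sign conditions on at most $3q^4$ polynomials, so by (F1) there are $J\le(3C_0q^6)^k$ parts. Choose one point $s_j$ from each. If $s$ is in the part of $s_j$, then $\Pi(s)-\Pi(s_j)$ has entries at most $q^{-2}$ in absolute value, and hence operator norm at most $1/q$.

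Let $\varphi_j(x)=\dist(G(x),\mathcal V_{s_j})$. By \eqref{eq:near},
\[
\|F(x)-f(x)\|\ \ge\ \psi(x):=\min_{j\le J}\varphi_j(x)-\|G(x)\|/q .
\]
Each $\varphi_j$ is $\sqrt2$-Lipschitz. So \eqref{eq:far} and the variance bound in (F2) give $\E\varphi_j(X)\ge\Delta-\sqrt2$. The exponential bound in (F2) gives $\E\max_j\big(\E\varphi_j(X)-\varphi_j(X)\big)\le2\sqrt{\ln J}$. Also $\E\|G(X)\|\le\sqrt q$. Thus
\[
\E\psi(X)\ge\Delta-\sqrt2-2\sqrt{\ln J}-1\ge\Delta-C\sqrt{k\ln(2p)}.
\]
The Lipschitz constant of $\psi$ is at most $\sqrt2(1+1/q)<2$. By (F2), the event $\psi(X)<\E\psi(X)-2t$ has probability at most $e^{-t^2/2}$.

(b) Let $\pi$ be the nearest-point projection onto the ball of radius $\sqrt p$. It is $1$-Lipschitz, and
\[
\E\|X-\pi(X)\|^2\le\E(\|X\|-\sqrt p)^2\le\E(\|X\|^2-p)^2/p=2 .
\]
Apply (F3) to $s\circ\pi$, obtaining a fiber $Z$ on which $s\circ\pi=s_0$. The set $\pi(Z)$ lies in the ball, and $s=s_0$ on it. Let $\varepsilon$ be the maximum in (b). By \eqref{eq:near}, each point of $G(\pi(Z))$ is within $\varepsilon$ of $\mathcal V_{s_0}$. Hence
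\[
\dist(G(X),\mathcal V_{s_0})\le\varepsilon+\sqrt2\dist(X,\pi(Z))\le\varepsilon+\sqrt2\big(\|X-\pi(X)\|+\dist(X,Z)\big).
\]
Taking $L^2$ norms and using \eqref{eq:far} gives $\Delta\le\varepsilon+2+\sqrt{2k}$.
\end{proof}

\begin{corollary}\label{cor:relu}
Consider the MLP sublayer $f(x)=x+\ReLU(x)$ on one token in $\R^D$, and causal attention-only transformers of any depth, width and weights, with at most $m\ge1$ bias tokens and internal dimension at most $d$.
\begin{enumerate}
\item[(a)] If $H\min(m,d)=o(D/\log D)$, then with probability $1-o(1)$ the error on a Gaussian token is at least $1-o(1)$ times the root-mean-square error of the best affine map.
\item[(b)] For $m,d\ge2$ and $D\ge100$, the least number of heads that achieves error at most $\sqrt D/10$ on the ball of radius $\sqrt D$ is $\Theta(\lceil D/\min(m,d)\rceil)$. The lower bound also holds when $m$ or $d$ is $1$.
\end{enumerate}
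\end{corollary}

\begin{proof}
Here $r(x)_i=(|x_i|-\sqrt{2/\pi})/2$, so $\lambda=1/2$ and $\Delta=\frac12\sqrt{(1-2/\pi)D}>0.3\sqrt D$. By Lemma \ref{lem:gates} we may take $k=\max\{1,H(\min(m,d)+3)\}$. Part (a) follows from Theorem \ref{thm:gauss}(a) with $t=D^{1/4}$. In (b), Theorem \ref{thm:gauss}(b) gives $\sqrt{2k}\ge0.4\sqrt D-2\ge0.2\sqrt D$, so $k\ge D/50$. The upper bound is Theorem \ref{thm:upper}(a) with $\min(m,d)$ bias tokens.
\end{proof}

In particular, with $h$ heads per sublayer and a bounded number of bias tokens, it takes $\Omega(D/h)$ attention sublayers to approximate this one MLP sublayer, no matter how wide they are.

\begin{example}
The entrywise layer is not special. Let $f(x)=x+\ReLU(xV_1)V_2$, where $V_1$ has unit columns $w_i$ and $V_2$ has rows $v_i$. Then $r(x)=\frac12(|xV_1|-\sqrt{2/\pi})V_2$, so $\lambda\le\frac12\|V_1\|_{\rm op}\|V_2\|_{\rm op}$. The degree-two Hermite component of $r$ gives
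\[
\Delta^2\ge\frac1{4\pi}\sum_{i,j}\langle w_i,w_j\rangle^2\langle v_i,v_j\rangle\ge\frac{\mu}{4\pi}\sum_i\|v_i\|^2,
\]
where $\mu$ is the least eigenvalue of the matrix $(\langle w_i,w_j\rangle^2)$. So Corollary \ref{cor:relu}(a) holds whenever $\|V_1\|_{\rm op}=O(1)$, $\mu=\Omega(1)$, and $V_2$ has stable rank $\Omega(D)$.
\end{example}

\begin{remark}
The proof of Theorem \ref{thm:gauss}(a) uses nothing about how the gates are computed, not even their continuity. It therefore also covers hard attention, rotary embeddings, and attention patterns chosen by an oracle that sees the input. Covering bounds for algebraic families that do not depend on the coefficients are a known tool; see \cite{zhang} and the references there.
\end{remark}

\section{Counting One Attention Weight per Neuron}

The bounds of the previous section cannot exceed the input dimension, whereas a transformer usually has far more neurons than that. In this section we show that, at high accuracy, every neuron must be paid for. Along a generic line, the neurons of a SiLU transformer contribute algebraically independent exponentials, and each attention weight can supply only one exponential. The main work is to make this count survive limits in which the weights diverge.

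\begin{theorem}\label{thm:exact}
Fix the architecture of a SiLU transformer on $M_{N,D}$ with $n\ge1$ neurons in total. For Lebesgue-almost every choice of weights, the resulting transformer $T$ has the following property. For all $H$ and $m$ and every nonempty open $U\subset M_{N,D}$, there is $\varepsilon>0$ such that
\[
\sup_U\|F-T\|\ge\varepsilon
\]
for every attention-only transformer $F$, of any width and with any masks, that has at most $H$ heads, at most $m$ bias tokens, and pattern size less than $Nn$.
\end{theorem}

The \emph{trace} of a map $\Phi:M_{N,D}\to M_{N,D}$ along the line $Y_0+tY$ is the function $g(t)$ obtained by summing the first column of $\Phi(Y_0+tY)$. Say that a real-analytic function $g$ on $\R$ has \emph{order at most $a$} if $t,g,g',\dots,g^{(a)}$ satisfy a nonzero polynomial relation. By analyticity, it is enough that the relation hold on some interval. Differential equations of this kind were used to constrain neural networks by Filom et al.\ \cite{filom}, and Yarotsky \cite{yarotsky} used polynomial constraints to limit what formulas of fixed size can approximate.

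\begin{lemma}\label{lem:order}
Let $F_1,F_2,\dots$ be attention-only transformers with bounded numbers of heads and bias tokens and with pattern size at most $a$. Suppose that their traces $g_j$ along a line converge uniformly on an interval to a real-analytic function $g$. Then $g$ has order at most $a$.
\end{lemma}

\begin{proof}
We may take the interval $I$ to be compact. The number $k$ in Lemma \ref{lem:gates} is bounded. After passing to a subsequence, all $F_j$ have the same $k$ and the same sequence of block types and sizes.

\emph{A finite-dimensional family.} Restrict the polynomials in \eqref{eq:blocks} to the line. Each sum of squares $P$ can be written as $\|\mu S\|^2$, where $S$ is a square matrix and $\mu$ lists the monomials of degree at most $k+1$ in $t$ and the earlier gates. Let $\xi\in\R^v$ list the entries of these matrices, the coefficients of the $P_i$, and the coefficients of the trace as a polynomial of degree at most $k+1$ in $t$ and the gates. Formula \eqref{eq:blocks} makes sense for every $\xi$. It defines a real-analytic, definable function $g(t;\xi)$ on $\R^{1+v}$, with $g_j=g(\cdot\,;\xi_j)$ for suitable $\xi_j$. Note that $v$ does not depend on the width.

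\emph{An equation of bounded degree.} Work in the fraction field of the real-analytic functions on $\R^{1+v}$. Let $\mathbb K$ be the subfield generated over $\R(\xi)$ by $t$, the exponentials $e^{P_i}$, and the normalization gates. It contains all gates, and hence $g(t;\xi)$. Each normalization gate $\rho$ satisfies $\rho^2(1+P)=1$, so it is algebraic over the earlier generators. Thus $\mathbb K$ has transcendence degree at most $a+1$ over $\R(\xi)$. Induction over the blocks, using
\[
\partial_te^{P_i}=e^{P_i}\partial_tP_i,\qquad \partial_t\rho=-\tfrac12\rho^3\partial_tP,
\]
shows that $\mathbb K$ is closed under $\partial_t$. Its $a+2$ elements $t,g(t;\xi),\dots,\partial_t^ag(t;\xi)$ are therefore algebraically dependent over $\R(\xi)$. Clearing denominators gives a nonzero polynomial $R$ with
\[
R\big(\xi;\,t,g(t;\xi),\dots,\partial_t^ag(t;\xi)\big)=0\qquad\text{for all }t,\xi .
\]
The polynomial $R(\xi;\cdot)$ is nonzero for a dense set of $\xi$. Move each $\xi_j$ into this set, changing $g_j$ by at most $1/j$ on $I$. Scale each $R(\xi_j;\cdot)$ so that its coefficient vector has norm one. These polynomials have bounded degree, so along a subsequence they converge to a nonzero polynomial $R_\infty$.

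\emph{Convergence of derivatives.} Apply (F4) to $\partial_t^{a+2}g(t;\xi)$, obtaining a bound $C$ on the number of boundary points. Cut $I$ into $C+1$ intervals. For each $j$, the function $g_j^{(a+1)}$ is monotone on one of them. Along a subsequence this is the same interval $I'$.

A divided difference of $g_j$ of order $i$ equals $g_j^{(i)}/i!$ at some point between its nodes. For fixed nodes, it is bounded in $j$. Taking $i=a+1$ and nodes in each outer third of $I'$, we see from monotonicity that $g_j^{(a+1)}$ is uniformly bounded on the middle third. Taking nodes in the middle third and integrating, we see in turn that $g_j^{(a)},\dots,g_j$ are uniformly bounded there. By the Arzel\`a--Ascoli theorem, a subsequence converges to $g$ there together with its first $a$ derivatives. Hence $R_\infty(t,g,\dots,g^{(a)})=0$ on that interval.
\end{proof}

\begin{lemma}\label{lem:independent}
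If $c_1,\dots,c_b\in\R$ are linearly independent over $\mathbb Q$, then $g(t)=\sum_{i=1}^b\SiLU(c_it)$ does not have order at most $b-1$.
\end{lemma}

\begin{proof}
Write $g=tu$, where $u=\sum_ic_iy_i$ and $y_i=\sigma(c_it)$. The tuples $(t,g,\dots,g^{(b-1)})$ and $(t,u,\dots,u^{(b-1)})$ generate the same field, so it suffices to show that the second is algebraically independent. Functions $t^je^{ct}$ with distinct pairs $(j,c)$ are linearly independent. Hence $t,e^{c_1t},\dots,e^{c_bt}$ are algebraically independent, and so are $t,y_1,\dots,y_b$.

Define polynomials by $\pi_0(y)=y$ and $\pi_{j+1}(y)=y(1-y)\pi_j'(y)$. Then $\pi_j'(0)=1$ for all $j$, and
\[
u^{(j)}=\sum_{i=1}^b c_i^{j+1}\pi_j(y_i).
\]
Regard these formulas, for $0\le j<b$, as a polynomial map $\R^b\to\R^b$ in the variables $y_i$. Its Jacobian matrix at $0$ is $(c_i^{j+1})$, which is invertible because the $c_i$ are distinct and nonzero. So its image contains an open set. A relation among $t,u,\dots,u^{(b-1)}$ would hold identically in $t,y_1,\dots,y_b$. The polynomial giving it would then vanish on an open set, and so be zero.
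\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $a=Nn-1$, let $\theta$ denote the weights, and let $g$ be the trace of $T_\theta$ along $Y_0+tY$. For $q\ge1$, let $\mathcal W_q(\theta,Y_0,Y,t)$ be the Wronskian in $t$ of all monomials of degree at most $q$ in $t,g,\dots,g^{(a)}$. It is real-analytic in all its arguments. It vanishes for all $t$ exactly when these monomials are linearly dependent.

We claim that $\mathcal W_q$ is not identically zero. Choose rows $Y_1,\dots,Y_N$ for $Y$ and vectors $w_1,\dots,w_n$, with all their entries algebraically independent. The $Nn$ numbers $\langle Y_j,w_i\rangle$ are then linearly independent over $\mathbb Q$. For $\delta>0$, set all biases and all matrices $W_O$ to zero, give the $i$th neuron input weights $w_i/\delta$ and output weights $\delta^2e_1$, and use the line $t\delta Y$. If a row of the residual stream is $\delta y$, then an MLP sublayer acts by
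\[
y\mapsto y+\delta\sum_i\SiLU\left(\frac{\langle y,w_i\rangle}{\sqrt{1+\delta^2\|y\|^2}}\right)e_1,
\]
where the sum is over its neurons and the denominator is omitted for a plain sublayer. So the trace is $\delta t\sum_j\langle Y_j,e_1\rangle+\delta^2g_\delta(t)$, where $g_\delta$ is the sum of all $Nn$ activations. The function $g_\delta(t)$ is analytic in $(\delta,t)$, including at $\delta=0$, and
\[
g_0(t)=\sum_{i,j}\SiLU\big(t\langle Y_j,w_i\rangle\big).
\]
By Lemma \ref{lem:independent}, the Wronskian formed from $g_0$ is nonzero at some $t$. By continuity the same holds for $g_\delta$ with $\delta$ small. Passing from $g_\delta$ to the trace is an invertible affine change of the variables $(t,g,\dots,g^{(a)})$, so it preserves the linear independence of the monomials of degree at most $q$. This proves the claim.

A nonzero real-analytic function vanishes only on a null set. By Fubini's theorem, almost every $\theta$ has the property that for almost every $(Y_0,Y)$, none of the countably many functions $\mathcal W_q(\theta,Y_0,Y,\cdot)$ vanishes identically. Fix such a $\theta$, and choose such a line with $Y_0\in U$. The trace of $T_\theta$ along it does not have order at most $a$. If no $\varepsilon$ as in the theorem existed, a sequence of admissible maps $F$ would converge uniformly to $T_\theta$ on $U$, contradicting Lemma \ref{lem:order}.
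\end{proof}

\begin{corollary}\label{cor:rate}
The following hold for almost every SiLU transformer $T$ on $M_{N,D}$ with a given architecture and $n$ neurons.
\begin{enumerate}
\item[(a)] Any implementation with $H$ heads and $m$ bias tokens has $H(N+m)(N+m-1)\ge Nn$. In particular $H\ge n/(4m)$ when $N=m$.
\item[(b)] If $T$ is causal, any causal implementation has $Hm\ge n$.
\item[(c)] Suppose $T$ has the standard mask, and each block has $D/d$ heads of dimension $d$ and $\ell\ge D$ neurons. For $2\le m\le\min(d+1,\ell/\log2\ell)$, the least number of heads in a causal implementation with $m$ bias tokens is $\Theta(n/m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The pattern size is at most $H(N+m)(N+m-1)$, which gives (a). For (b), restrict to the first token and use $a\le Hm$. For (c), combine (b) with Theorem \ref{thm:upper}(b), noting that $D/d$ and $\log 2\ell$ are both $O(\ell/m)$.
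\end{proof}

The mask of Huben and Morris \cite{huben} is causal once their bias token is moved to the front. So with one bias token, the least number of causal heads that implements a generic plain SiLU sublayer with $\ell$ neurons is exactly $\ell$. Extra depth, extra width and passing to limits cannot save a single head.

\begin{example}
Take a model with the dimensions of GPT-3 \cite{brown}: $96$ blocks, each with $96$ heads of dimension $128$ and $49152$ neurons. With generic SiLU weights and one bias token, a causal implementation needs at least $4{,}718{,}592$ heads. With $129$ bias tokens, the lower bound falls to about $381$ heads per block. For ReLU, Theorem \ref{thm:upper} then replaces each MLP by at most $2304$ heads of dimension $129$.
\end{example}

\section{Approximating Deep MLPs to Constant Error}

Theorem \ref{thm:exact} counts every neuron, but its $\varepsilon$ may be tiny. In this section we give up a logarithmic factor and obtain a constant error for an explicit network. The idea is to count the solutions of an equation. We use the folding construction of \cite{montufar,telgarsky} and count connected components as in \cite{benor}.

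On $[0,1]$, the function $\tau(z)=z+\ReLU(z)-4\ReLU(z-\frac12)$ is the tent map. Let $T_L$ be the transformer on one token in $\R^D$ made of $L$ plain MLP sublayers, each applying $\tau$ to every coordinate. It has $n=2LD$ neurons.

\begin{theorem}\label{thm:deep}
Let $F$ be a causal attention-only transformer with $H$ heads and $m\ge1$ bias tokens. Suppose that its width, its internal dimensions and the absolute values of all its parameters are at most $B$, where $B\ge3$. If $\|F(x)-T_L(x)\|_\infty\le1/4$ for all $x\in[0,1]^D$, then
\[
Hm\ \ge\ \frac{c\,n}{\ln(n\ln B)}-D
\]
for an absolute constant $c>0$.
\end{theorem}

For instance, if $L=D$ and $B=\exp(n^{O(1)})$, then $H=\Omega(n/(m\log n))$.

\begin{proof}
We may assume $Hm\le n$, so that Lemma \ref{lem:gates} gives $k\le3Hm\le3n$ gates, all in $[0,1]$. Measure a polynomial by the sum of the absolute values of its coefficients. Each sublayer increases a bound on this quantity for the entries of the residual stream by a factor $(nB)^{O(1)}$. This includes the bias rows, whose attention weights and normalizing factors are constants in $[0,1]$. There are at most $n$ sublayers. So the polynomials in \eqref{eq:blocks} and the entries of $(x,1)A(s)$ are $\Gamma$-Lipschitz on $[0,1]^{D+k}$ in the maximum norm, for some $1\le\Gamma\le(nB)^{O(n)}$.

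\emph{Removing the exponentials.} Let $E_M(u)=\sum_{i\le M}u^i/i!$. We use the estimate, from \cite{cody},
\[
0\le 1/E_M(u)-e^{-u}\le2^{-M}\qquad(u\ge0).
\]
To check it, note that for $j>M$ the coefficient of $u^j$ in $e^uE_M(u)$ is $\sum_{i\le M}\binom ji/j!\ge2^M/j!$. Hence $e^uE_M(u)\ge2^M(e^u-E_M(u))$.

In a softmax block of \eqref{eq:blocks}, put $P_0=0$ and $P_*=\max_{0\le i\le j}P_i$. The gates are obtained by dividing the numbers $e^{P_i-P_*}$ by their sum. Replace each of these numbers by $1/E_M(P_*-P_i)$. Both sums are at least $1$, so for fixed logits each gate changes by at most $(k+2)2^{-M}$, and it stays in $[0,1]$. Doing this in every block defines continuous gates $\tilde s(x)$ and a map $\tilde F(x)=(x,1)A(\tilde s(x))$ on $\R^D$.

Both maps in \eqref{eq:blocks} are $2$-Lipschitz, in the maximum norm, as functions of $P\ge0$ or of $(P_i)$. So an error $\eta$ in the earlier gates leads to an error of at most $2\Gamma\eta+(k+2)2^{-M}$ in the next block. There are at most $k$ blocks. Thus some $M=O(n^2\ln(nB))$ gives $\|\tilde F-F\|_\infty\le1/8$ on $[0,1]^D$.

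\emph{Many solutions.} Let $Z=\{x\in\R^D:\tilde F(x)=(\frac12,\dots,\frac12)\}$. Cut $[0,1]^D$ into $2^{LD}$ cubes of side $2^{-L}$. In each cube, the $i$th coordinate of $T_L$ is $0$ on one of the two faces orthogonal to $e_i$ and $1$ on the other. Since $\|\tilde F-T_L\|_\infty\le3/8$, the function $\tilde F_i-\frac12$ has strictly opposite signs on these faces. By the Poincar\'e--Miranda theorem, $Z$ meets every cube. It avoids their boundaries, so it has at least $2^{LD}$ connected components.

\emph{Few solutions.} The set $Z$ is the projection of
\[
Z'=\{(x,s)\in\R^{D+k}: s=\tilde s(x),\ (x,1)A(s)=(\tfrac12,\dots,\tfrac12)\}.
\]
Membership in $Z'$ is determined by the signs of the following polynomials in $(x,s)$:
\begin{enumerate}
\item the differences $P_i-P_{i'}$ within each softmax block;
\item for each softmax gate and each choice of the largest logit, the equation of that gate with its denominators cleared (they are positive where that logit is largest);
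\item for each normalization gate $\rho$, the polynomials $\rho$ and $\rho^2(1+P)-1$;
\item the $D$ output equations.
\end{enumerate}
These are $n^{O(1)}$ polynomials of degree $(nM)^{O(1)}$. By (F1), the set $Z'$, and hence $Z$, has at most $(nM)^{O(D+k)}$ components. Therefore
\[
n/2=LD\le O\big((D+3Hm)\ln(n\ln B)\big),
\]
which is the claim.
\end{proof}

\section{Limitations}

Theorem \ref{thm:upper} is a statement about real arithmetic. The size of the model does not depend on the accuracy, but its weights grow very quickly with it, and the construction relies on cancellation between large terms. We make no claim that such weights can be stored in low precision or found by training. The constant factor in Corollary \ref{cor:constant} is also large. Our heads are wider than those of \cite{huben}, so the gain over that construction is in the number of heads and in the cost of evaluating them with a dense mask, not in the number of parameters. Exact GeLU is not covered, and SiLU costs a logarithmic factor in depth.

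The lower bounds concern vector-valued inputs with an affine embedding. They do not separate the two architectures as recognizers of languages over a small vocabulary, where an embedding table can store any function of a single token. In a causal model they are strongest at early positions, since later tokens have more positions to attend to.

Each lower bound also has a restriction of its own. Theorem \ref{thm:gauss} gives at most $p$ gates. Theorem \ref{thm:exact} gives no explicit $\varepsilon$ and does not apply to ReLU. Theorem \ref{thm:deep} depends on a bound $B$ for the width and weights, although only through $\ln\ln B$. We have not shown that $O(n/m)$ heads suffice for $T_L$ with weights of size $\exp(n^{O(1)})$ when $m$ is large.

\section{Discussion}

We have shown that the cost of removing the MLPs from a transformer is governed by the product of the number of heads and the number of positions they can attend to. With one bias token, the increase in heads found by Huben and Morris cannot be avoided by any causal construction. With about as many bias tokens as a head has dimensions, attention alone matches a ReLU transformer up to constant factors in size and arithmetic. This suggests an experiment: comparisons such as \cite{ndubuaku} could be repeated with a varying number of learned bias tokens, with particular attention to the loss at early positions.

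The results also bear on mechanistic interpretability. Attention-only models are attractive because one can fix their patterns and study the linear map that remains. That same property drives all of our lower bounds. Any faithful attention-only version of a generic SiLU transformer has at least as many free attention weights as the original has neuron activations. A conversion can pack these numbers into far fewer heads, but it cannot reduce how many of them an explanation has to account for.

\end{document}
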